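# The Cohort Is a Regularizer: Robustness and Efficiency of Median-Based Fed+ under Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Fed+ trains personalized models by pulling each of $N$ parties toward a robust aggregate. We ask what is learned when that aggregate is computed from, and returned to, only the $K$ parties sampled in a round. For the mean, $K$ just rescales the penalty. For medians, it moves the objective from convex clustering at $K=2$ to the Fed+ objective at $K=N$.

With the coordinate-wise median, small cohorts are better in two worst-case senses. First, we find the exact error floor that $B$ Byzantine parties can impose. In units fixed by the penalty and the curvature, it is $B^2/(N-1)^2$ for pairs, which is the minimum over $K$, and about $B/N$ under full participation. Second, for Gaussian means we find the exact worst-case fraction of the benefit of tuned mean aggregation that is retained. It is $0.864\,N/(N+1)$ for pairs and $(2\pi+o(1))/K$ for large cohorts.

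The geometric median suffers no such loss of efficiency. In dimension $d\ge3$ it retains at least $(1-2/d)^2$ for every $K$, every $N$ and every configuration of the parties, and a tuning-free version satisfies a James–Stein oracle inequality.

## 1 Introduction

In a large federation the server hears from only a small cohort of parties in each round. The cohort size is usually treated as a budget: a larger cohort costs more, but gives a less noisy aggregate that is harder to corrupt. This view takes for granted that the problem being solved does not depend on the cohort size.

The Fed+ framework of Kundu et al. [2020] gives a reason to examine this premise. Each party keeps its own model and is pulled toward the mean (FedAvg+), a smoothed geometric median (FedGeoMed+), or a smoothed coordinate-wise median (FedCoMed+). The theory of Fed+ concerns a server that aggregates all $N$ models. Its three named variants, however, are specified with an aggregate of the sampled parties alone. The distinction is harmless for the mean, whose pull is linear. But the average pull toward the median of a sample differs from the pull toward the median of the population. Which personalized models does cohort aggregation produce, and are they worse?

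We answer with four results:

1. The convex objective minimized when the aggregate is returned to the cohort that produced it, together with a comparison to the protocol that sends it to the next cohort.
2. A convergence theorem that covers stragglers and, for FedCoMed+, adaptive Byzantine parties, with an error floor that is exact for every $N$, $K$ and $B$.
3. The exact worst-case statistical efficiency of FedCoMed+, which tends to zero as the cohort grows.
4. A finite-sample James–Stein inequality for FedGeoMed+ that is uniform in the cohort size. To our knowledge it is new even at the two ends of the family, sum-of-norms clustering and the original Fed+ objective.

## 2 Related Work

For training a single model, small cohorts are a known hazard. Allouah et al. [2024] showed that a small sample eventually contains a Byzantine majority, and gave sample sizes that avoid this. Malinovsky et al. [2024] used clipping to survive such rounds. Norm penalties were used to bound the influence of attackers by Li et al. [2019] on a star and by Peng et al. [2021] on a general graph. Their upper bounds are quadratic in the number of Byzantine neighbors, which is the order we obtain for pairs. In these works the objective does not vary with a sample size.

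The two ends of our family are known estimators. The case $K=2$ is convex clustering [Hocking et al., 2011], proposed for personalization by Armacki et al. [2022]. Tan and Witten [2015] derived an estimator of its degrees of freedom, and an error bound that grows linearly with the spread of the true means. The case $K=N$ was analyzed by Duan and Wang [2023]. Their bounds cover general losses and outlying tasks, but hold up to constants and logarithmic terms. Bounds of either kind do not determine how much of the James–Stein improvement over local training survives.

Penalties that are linear in the order statistics, and their proximal maps, were studied by Bach [2011] and Bogdan et al. [2015]. She et al. [2026] recently used one such penalty, the range, in federated learning.

Our proofs use the risk identity of Stein [1981] and the extremal density of Hodges and Lehmann [1956], where the constant $0.864$ arose for the Wilcoxon test. For a single vector with a known center, the comparison between norm shrinkage and the estimator of James and Stein [1961] is classical; see Donoho et al. [2013]. Here the centers are estimated and the cohorts overlap, so the estimator has no closed form. What separates our results from those above is that the penalty is induced by sampling, and its dependence on $K$ is resolved with explicit constants.

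## 3 Illustration of the Cohort Effect

Take six scalar losses $\frac12(w-x_k)^2$ and a median penalty of strength one. The table gives the minimizer of the objective derived in Section 4.

| $x_k$ | −10.1 | −9.9 | −3 | 3 | 9.9 | 10.1 |
|---|---|---|---|---|---|---|
| $K=6$ | −9.1 | −8.9 | −2 | 2 | 8.9 | 9.1 |
| $K=4,5$ | −9.1 | −8.9 | −2.6 | 2.6 | 8.9 | 9.1 |
| $K=2,3$ | −9.2 | −9.2 | −2.8 | 2.8 | 9.2 | 9.2 |

With full participation, a party learns only which side of the median it is on. The two similar parties on the right are shifted together and share nothing with each other. With small cohorts, the pull varies gradually with rank, and those two parties merge. A gradual pull is also harder to manipulate, since $B$ attackers can change a rank by at most $B$.

## 4 The Cohort Framework

### 4.1 Problem Formulation

Party $k$ has a loss $f_k:\mathbb R^d\to\mathbb R$ and a model $w_k$. We write $W=(w_1,\dots,w_N)$, and unmarked norms are Euclidean or Frobenius. The robust variants of Fed+ use the regularizer $\tau\|\cdot\|_q$, with $q=1$ for FedCoMed+ and $q=2$ for FedGeoMed+. Here $\tau=\sigma\delta$, where $\sigma$ is the penalty constant and $\delta$ is the smoothing radius. Put

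$$h(x)=\min_\theta\Big[\|\theta\|_q+\tfrac1{2\delta}\|x-\theta\|^2\Big],\qquad \psi=\nabla h .$$

For $q=2$ we have $\psi(x)=x/\max\{\delta,\|x\|\}$. For $q=1$ the same formula applies to each coordinate. The aggregate of a cohort $S$ is any

$$z_S\in\operatorname*{argmin}_z\sum_{k\in S}h(w_k-z),$$

and we call $\psi(w_k-z_S)$ the *pull* on party $k$.

### 4.2 The Algorithm

Fix $2\le K\le N$ and a learning rate $\eta$, and let $\kappa=1/(1+\eta\sigma)$.

> **Algorithm 1 (cohort Fed+).** In each round:
>
> 1. Draw a uniform $K$-subset $S$, independently of the past.
> 2. The parties in $S$ upload their models and receive $z_S$.
> 3. Each $k\in S$ sets $\xi_k=\psi(w_k-z_S)$ and $u_0=w_k$, performs $E_k\ge1$ steps of
> $$u_{i+1}=\kappa\,[u_i-\eta\nabla f_k(u_i)]+(1-\kappa)\,[w_k-\delta\xi_k],$$
> and replaces $w_k$ by the last iterate.

Step 3 is the Local-Solve routine of Fed+ with its default initialization, because the aggregate plus the personalized component equals $w_k-\delta\xi_k$. For $K=N$ this is Fed+ with full participation. Section 4.5 treats the alternative of sending $z_S$ to the next cohort.

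### 4.3 The Induced Penalty

For a tuple $Y$ of $K$ vectors, let $\rho(Y)=\min_z\sum_k\|y_k-z\|_q$. Define

$$R_K(W)=\frac NK\,\mathbb E_S\,\rho(W_S),$$

and define $R_{K,\delta}$ in the same way with $h$ in place of the norm. Throughout, let $m=\lfloor K/2\rfloor-1$ and

$$b_r=\frac{\binom{r-1}m\binom{N-1-r}m}{\binom{N-1}{2m+1}}\quad(1\le r<N),\qquad c_r=-1+2\sum_{j<r}b_j\quad(1\le r\le N).$$

Thus $b$ is the law of the median of a uniform $(2m+1)$-subset of $\{1,\dots,N-1\}$. The scores $c_r$ are nondecreasing from $-1$ to $1$, and $c_{N+1-r}=-c_r$. The continuous analogue of $b$ is the density

$$\beta_m(u)=\frac{(2m+1)!}{m!^2}\,u^m(1-u)^m,\qquad 0\le u\le1 .$$

**Proposition 1.**

(a) The pulls within $S$ do not depend on the choice of $z_S$. The function $R_{K,\delta}$ is convex and differentiable, with
$$\nabla_kR_{K,\delta}(W)=\mathbb E[\psi(w_k-z_S)\mid k\in S].$$
Also, $R_2(W)=\frac1{N-1}\sum_{j<k}\|w_j-w_k\|_q$.

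(b) Let $q=1$, and let $w^j_{(1)}\le\dots\le w^j_{(N)}$ be the sorted values in coordinate $j$. Then
$$R_K(W)=\sum_{j=1}^d\sum_{r=1}^Nc_r\,w^j_{(r)} .$$
If the values in a coordinate are more than $2\delta$ apart, the mean pull in that coordinate on the party of rank $r$, given that it is sampled, is $c_r$.

For $K=2,3$ we get the Wilcoxon scores $c_r=(2r-N-1)/(N-1)$. For $K=N$ we get the sign scores.

Mean aggregation shows no such change of shape. Let $C$ be the orthogonal projection that subtracts the mean model from every model. Let $C_S$ center the models in $S$ and set the others to zero. Symmetry and a comparison of traces give

$$\mathbb E_SC_S=C/\omega,\qquad \omega=\frac{N-1}{K-1}. \tag{1}$$

So the quadratic cohort penalty $\mathbb E_S\|C_SW\|^2$ is a multiple of $\|CW\|^2$ for every $K$.

### 4.4 Convergence and Robustness Analysis

We allow a fixed set of $B<N$ Byzantine parties. Their uploads may depend on the entire history and on the current cohort. In this subsection, $W$ collects the models of the $n=N-B$ honest parties.

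**Assumption 1.** Each honest $f_k$ is $\mu$-strongly convex, with $L$-Lipschitz gradient and minimizer $x_k$. One of the following holds, with $\alpha\mu\le1$:

- (i) $\eta\le1/L$, every local solve has $E$ steps, and $\alpha=(1-\kappa^E)/\sigma$.
- (ii) $\eta=1/L$, the step counts vary arbitrarily across parties and rounds, and $\alpha=1/\sigma$.

For $q=1$, define

$$R(W)=\sum_{j=1}^d\sum_{r=1}^n\frac{c_r+c_{r+B}}2\,w^j_{(r)},\qquad \gamma^2=\frac1n\sum_{r=1}^n\Big(\frac{c_{r+B}-c_r}2\Big)^2 .$$

For $q=2$ we take $B=0$, $R=R_K$ and $\gamma=0$. Let $W^\star$ minimize $\sum_kf_k(w_k)+\tau R(W)$. Without attackers, $R=R_K$ for both norms.

**Theorem 1.** Under Assumption 1, let $D=\max\{\tau\sqrt d/\mu,\ \max_k\|w_k^0-x_k\|\}$. For every attack and every $t$,

$$\frac1n\mathbb E\|W^t-W^\star\|^2\le4D^2\Big(1-\frac{\alpha\mu K}N\Big)^t+\frac{d\tau^2}{\mu^2}\gamma^2+\frac{Nd\tau\delta}{n\mu}+\frac{12\alpha L^2D^2}\mu .$$

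Since $\alpha\le\delta/\tau$, the last two terms vanish as $\delta\to0$ with $\tau$ fixed. No cohort needs an honest majority. The contraction per round is proportional to $K$, so small cohorts take more rounds but about the same number of uploads. The remaining term cannot be improved.

**Theorem 2.** Let $q=1$.

(a) For all $N,K,B,d,\tau,\mu,\delta$, there are quadratic losses, an initialization and two attacks such that, for every reference point $W'$, one of the attacks gives
$$\liminf_{t\to\infty}\frac1n\mathbb E\|W^t-W'\|^2\ge\frac{d\tau^2}{\mu^2}\gamma^2 .$$

(b) For every $K$ we have $\gamma\ge B/(N-1)$, with equality for $K=2,3$.

(c) If $K$ is fixed, $N\to\infty$ and $1\le B=o(N)$, then $\gamma^2\sim(B/N)^2\int_0^1\beta_m^2$. As $K\to\infty$, this integral is asymptotic to $\sqrt{K/\pi}$.

(d) If $K=N$ is even and $B\le N/2$, then $\gamma^2=B/(N-B)$.

At a given penalty strength, attackers therefore have the least worst-case control over the personalized models when the cohorts are smallest.

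### 4.5 Sending the Aggregate to the Next Cohort

In the variants as written by Kundu et al. [2020], a party receives the aggregate of the preceding cohort. With the models held fixed, its mean pull is
$$V_k(W)=\mathbb E_S\,\psi(w_k-z_S),$$
without conditioning on $k\in S$. We assume that the choice of $z_S$ commutes with translations, and we set $R_{1,\delta}=0$.

**Proposition 2.**

(a) If $K=1$, then $V=\frac{N-1}N\nabla R_{2,\delta/2}$.

(b) If $2\le K<N$, then $V$ is not the gradient of any function.

(c) Let $q=1$, $K<N$ and $\widetilde R=\frac KNR_{K,\delta}+(1-\frac KN)R_{K+1,\delta}$. In each coordinate,
$$\frac1N\sum_k|V_k-\nabla_k\widetilde R|\le\frac2{K+1}.$$
The left side is zero if $K$ is odd and the values in that coordinate are more than $2\delta$ apart.

The same penalties thus describe the mean pull in this protocol, though in general only approximately. Our convergence and efficiency theorems concern Algorithm 1 and its objective.

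## 5 Performance Comparison on Gaussian Means

Let $f_k(w)=\frac12\|w-x_k\|^2$, where $X=W^\circ+Z$ and $Z$ has independent standard normal entries. The true parameters $W^\circ$ are either fixed, or random, square integrable and independent of $Z$. We study the target of Algorithm 1 as $\delta\to0$,

$$\widehat W_\tau=\operatorname*{argmin}_W\ \tfrac12\|W-X\|^2+\tau R_K(W).$$

Local training returns $X$ and has risk $Nd$. The *gain* from federating is

$$\mathcal G(\widehat W)=Nd-\mathbb E\|\widehat W-W^\circ\|^2=2\,\mathbb E\langle Z,X-\widehat W\rangle-\mathbb E\|X-\widehat W\|^2. \tag{2}$$

Put $s^2=\mathbb E\|CX\|^2\ge(N-1)d$. By (1), FedAvg+ yields the estimators $X-tCX$ with $0<t<1$, whatever the cohort size. The supremum of their gains is

$$\mathcal G_{\rm avg}=(N-1)^2d^2/s^2 .$$

We call $\sup_{\tau>0}\mathcal G(\widehat W_\tau)/\mathcal G_{\rm avg}$ the *efficiency*. When the true parameters are i.i.d. isotropic Gaussians, $\mathbb E[Z\mid CX]$ is a multiple of $CX$. In that case no translation-equivariant estimator gains more than $\mathcal G_{\rm avg}$, so a worst-case efficiency cannot exceed one.

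### 5.1 FedCoMed+

For a density $p$ on $\mathbb R$ with distribution function $P$, let

$$I_m(p)=\int\beta_m(P(x))\,p(x)^2\,dx,\qquad \chi_m=\inf_p\,4\operatorname{Var}(p)\,I_m(p)^2 .$$

The infimum is over bounded densities of finite variance.

**Theorem 3.** Let $q=1$, $d\ge1$ and $2\le K\le N$. The infimum of the efficiency over i.i.d. true parameters of finite variance is

$$e_{N,K}=\frac{N^2\chi_m}{(N-1)\sum_rc_r^2}.$$

For $K=2,3$ it equals $\frac{108}{125}\cdot\frac N{N+1}$. As $K\to\infty$, we have $K\,e_{N,K}\to2\pi$ uniformly in $N\ge K$.

In particular, the original FedCoMed+ objective can retain as little as $(2\pi+o(1))/N$ of the gain of FedAvg+. The unfavorable populations consist of two distant groups with few parties between them. The median of a large cohort then lies where it helps almost nobody.

### 5.2 FedGeoMed+

Let $d_2=d-1$, and let $d_K=d-1-\frac2{K-1}$ for $K\ge3$. Thus $d_K\ge d-2$. Put $\nu=(N-1)d_K$, and parametrize the penalty by $\tau=a\sqrt{K\omega}/N$.

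**Theorem 4.** Let $q=2$, $d\ge3$ and $2\le K\le N$. The following hold for every $W^\circ$.

(a) The choice $a=\nu/s$ gives $\mathcal G(\widehat W_\tau)\ge\nu^2/s^2$. Hence the efficiency is at least $(d_K/d)^2\ge(1-2/d)^2$.

(b) The data-driven choice $a=(\nu-1)/\max\{\|CX\|,\sqrt\nu\}$ gives $\mathcal G(\widehat W_\tau)\ge(\nu-1)^2/s^2$.

The estimator in (b) strictly dominates local training. Write $\Gamma^2=\mathbb E\|CW^\circ\|^2/(N-1)$ for the heterogeneity. Since $s^2=(N-1)(d+\Gamma^2)$ and $\nu-1\ge(N-1)(d-3)$, this estimator satisfies

$$\frac1N\mathbb E\|\widehat W_\tau-W^\circ\|^2\le\frac dN+\frac{d\,\Gamma^2}{d+\Gamma^2}+6 .$$

The leading constants are one, and there are no logarithms or separation conditions. For $N=K=2$, the bound in (b) is the classical James–Stein bound $(d-2)^2/s^2$.

## 6 Conclusion

When personalized models are pulled toward the median of a cohort, choosing the cohort size amounts to choosing a regularizer. For the coordinate-wise median, pairs minimize the worst-case influence of attackers and keep most of the benefit of averaging, while large cohorts can lose almost all of it. For the geometric median in high dimension, nearly the full benefit survives at every cohort size. The efficiency results are specific to Gaussian means, and the exact error floor is specific to FedCoMed+. Extending the former to regression and the latter to FedGeoMed+ remains open.

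## Appendix

### A.1 Proof of Proposition 1

(a) The function $Y\mapsto\min_z\sum_kh(y_k-z)$ is convex, being a partial minimum of a convex function. For any minimizer $z_S$, the differentiable function $\sum_kh(y_k-z_S)$ touches it from above at $W_S$. It is therefore differentiable there, with gradient $(\psi(w_k-z_S))_{k\in S}$. Averaging and using $\Pr(k\in S)=K/N$ gives the gradient formula. The expression for $R_2$ follows from $\rho(y_1,y_2)=\|y_1-y_2\|_q$.

(b) The coordinates separate, so take $d=1$. Then

$$\rho(y)=\sum_{i=1}^K\operatorname{sign}(2i-K-1)\,y_{(i)} .$$

By continuity we may assume that the $w_k$ are distinct. The coefficient of $w_k$ in $R_K$ is the expected sign of the number of other cohort members below $w_k$ minus the number above it, given $k\in S$.

If $K$ is even, there are $2m+1$ other members. If $K$ is odd, delete one of the $2m+2$ others at random. This preserves a strict majority and breaks a tie fairly, so the expected sign is unchanged. In both cases, the coefficient of the party $k$ of rank $r$ is

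$$\mathbb E\operatorname{sign}\big(w_k-\text{median of }2m+1\text{ random other values}\big)=c_r. \tag{3}$$

If all gaps exceed $2\delta$, we may take $z_S$ to be the usual sample median. The pulls are then exactly the signs above. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** All honest iterates satisfy $\|w_k-x_k\|\le D$. With $G_k=\nabla f_k(w_k)+\tau\xi_k$, a local solve returns

$$w_k^+=w_k-\alpha(G_k+e_k),\qquad\|e_k\|\le\alpha L\|G_k\|,\qquad\|w_k^+-w_k\|\le\alpha\|G_k\| .$$

*Proof.* Drop the index $k$. Since $(1-\kappa)\delta=\kappa\eta\tau$,

$$u_{i+1}=\kappa[u_i-\eta\nabla f(u_i)]+(1-\kappa)w-\kappa\eta\tau\xi. \tag{4}$$

The gradient step fixes $x$ and is $(1-\eta\mu)$-Lipschitz, and $\tau\|\xi\|\le\tau\sqrt d\le\mu D$. Induction gives

$$\|u_{i+1}-x\|\le\kappa(1-\eta\mu)D+(1-\kappa)D+\kappa\eta\mu D=D .$$

Next, $u_1-u_0=-\kappa\eta G$, and the map in (4) is $\kappa$-Lipschitz. The path $u_0,\dots,u_E$ therefore has length at most

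$$\sum_{i=1}^E\kappa^i\eta\|G\|=\frac{1-\kappa^E}\sigma\|G\|\le\alpha\|G\| .$$

In case (i), unrolling (4) gives $u_E-w=-\sum_{i<E}\kappa^{E-i}\eta\,[\nabla f(u_i)+\tau\xi]$, with weights summing to $\alpha$. In case (ii), the last step of (4) can be written as

$$\sigma(u_E-w)=-L(u_E-u_{E-1})-\nabla f(u_{E-1})-\tau\xi .$$

In either case, $\|e\|$ is at most $L$ times the length of the path. ∎

**Lemma 2.** Let $\Delta=W-W^\star$. Conditionally on the past, every attack satisfies

$$\frac NK\,\mathbb E\sum_{\text{honest }k\in S}\langle\xi_k,\Delta_k\rangle\ge R(W)-R(W^\star)-\gamma\sqrt{nd}\,\|\Delta\|-\frac{Nd\delta}2 .$$

*Proof.* Let $Y$ be the uploads of the whole cohort, and set $\xi_k=\psi(y_k-z_S)$ for all of its members. These vectors sum to zero and have dual norm at most one. Hence $\langle\xi,Y'\rangle\le\rho(Y')$ for every $Y'$. Also $\langle\psi(x),x\rangle\ge\|x\|_q-d\delta/4$, so $\langle\xi,Y\rangle\ge\rho(Y)-Kd\delta/4$. Therefore

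$$\langle\xi,Y-Y'\rangle\ge\rho(Y)-\rho(Y')-Kd\delta/4. \tag{5}$$

If $B=0$, take $Y'=W_S^\star$ and average.

Now let $q=1$ and let $B$ be arbitrary. It suffices to treat $d=1$, since we can then sum over coordinates and apply Cauchy–Schwarz. Write $\wedge$ and $\vee$ for the entrywise minimum and maximum. Any function $F(y)=\sum_i\lambda_iy_{(i)}$ with nondecreasing coefficients is submodular:

$$F(y\wedge y')+F(y\vee y')\le F(y)+F(y'). \tag{6}$$

To see this, translate so that all entries are nonnegative. Then $F(y)=\int_0^\infty g(\#\{k:y_k>t\})\,dt$, where $g(j)$ is the sum of the $j$ largest coefficients. Since $g$ is concave, (6) holds for each $t$. Both $\rho$ and $R$ have this form.

Put $w^-=w\wedge w^\star$ and $w^+=w\vee w^\star$, so that $\Delta=(w-w^-)+(w-w^+)$. Let $v$ be the Byzantine uploads. Write $\rho_S(w,v)$ for the value of $\rho$ on the cohort, and let $M$ exceed every entry of $w,w^\star,v$ in absolute value. With $\pm M$ standing for constant vectors, (6) gives

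$$\begin{aligned}\rho_S(w,v)-\rho_S(w^-,v)&\ge\rho_S(w,M)-\rho_S(w^-,M),\\ \rho_S(w,v)-\rho_S(w^+,v)&\ge\rho_S(w,-M)-\rho_S(w^+,-M).\end{aligned}$$

The right sides depend neither on the attack nor on the particular large $M$. Let $Q(w)=\sum_{r\le n}\frac12(c_{r+B}-c_r)w_{(r)}$. By Proposition 1(b), $N/K$ times their expectations are, respectively,

$$(R-Q)(w)-(R-Q)(w^-)\qquad\text{and}\qquad(R+Q)(w)-(R+Q)(w^+).$$

Apply (5) with $Y'=(w^-,v)$ and with $Y'=(w^+,v)$, add, and average. The left side of the lemma is at least

$$2R(w)-R(w^-)-R(w^+)+Q(w^-)-Q(w^+)-N\delta/2 .$$

By (6), the first three terms sum to at least $R(w)-R(w^\star)$. Sorting is nonexpansive, so $Q$ is $\gamma\sqrt n$-Lipschitz. Finally, $\|w^+-w^-\|=\|\Delta\|$. ∎

We now prove the theorem. The function $R$ is convex, and it is $\sqrt d$-Lipschitz in each $w_k$. Optimality of $W^\star$ thus gives $\|w_k^\star-x_k\|\le\tau\sqrt d/\mu\le D$. Hence $\|\Delta_k\|\le2D$ and $\|G_k\|\le2LD$. By Lemma 1, each sampled honest party satisfies

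$$\|w_k^+-w_k^\star\|^2\le\|\Delta_k\|^2-2\alpha\langle G_k,\Delta_k\rangle+12\alpha^2L^2D^2 .$$

Strong convexity and optimality of $W^\star$ give

$$\sum_k\langle\nabla f_k(w_k),\Delta_k\rangle\ge\mu\|\Delta\|^2-\tau[R(W)-R(W^\star)] .$$

Combine these two inequalities with Lemma 2, and use $2\tau\gamma\sqrt{nd}\,\|\Delta\|\le\mu\|\Delta\|^2+nd\tau^2\gamma^2/\mu$. We obtain

$$\mathbb E\|\Delta^{t+1}\|^2\le\Big(1-\frac{\alpha\mu K}N\Big)\mathbb E\|\Delta^t\|^2+\frac{\alpha K}N\Big[\frac{nd\tau^2\gamma^2}\mu+Nd\tau\delta+12n\alpha L^2D^2\Big].$$

Iterating proves the claim. ∎

### A.3 Proof of Theorem 2

(a) Choose $\ell>2\tau/\mu+2\delta$. For $k\le n$, set $x_k=k\ell\mathbf 1$, $f_k(w)=\frac\mu2\|w-x_k\|^2$ and $w_k^0=x_k$. Use one local step. In the first attack, the Byzantine parties always upload the vectors $j\ell\mathbf 1$ for $j=n+1,\dots,N$. In the second, they use $j=1-B,\dots,0$.

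The update is $w_k^+=w_k-\kappa\eta[\mu(w_k-x_k)+\tau\xi_k]$, which preserves $\|w_k-x_k\|_\infty\le\tau/\mu$. So the order of the parties never changes, and all gaps exceed $2\delta$. By Proposition 1(b), $\mathbb Ew_k^t$ obeys a contracting affine recursion. Its limit is $x_k-\frac\tau\mu c_k\mathbf 1$ under the first attack and $x_k-\frac\tau\mu c_{k+B}\mathbf 1$ under the second.

The two limiting matrices are $2\tau\gamma\sqrt{nd}/\mu$ apart. Any $W'$ is at least half this distance from one of them, and Jensen's inequality gives the claim.

(b) Let $a_r=(c_{r+B}-c_r)/2$. Antisymmetry of $c$ gives $\sum_{r\le n}a_r=\sum_{r>n}c_r$. This is the value of $R_K$ at a scalar configuration with $B$ ones and $n$ zeros. If $J$ counts the ones in the cohort, that value is

$$\frac NK\,\mathbb E\min\{J,K-J\}\ge\frac NK\cdot\frac{\mathbb E\,J(K-J)}{K-1}=\frac{Bn}{N-1}.$$

Cauchy–Schwarz gives $\gamma\ge B/(N-1)$. For $K=2,3$, every $a_r$ equals $B/(N-1)$.

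(c) We have $a_r=b_r+\dots+b_{r+B-1}$. For fixed $m$, $Nb_r-\beta_m(r/N)\to0$ uniformly in $r$. Since $B=o(N)$, also $Na_r/B-\beta_m(r/N)\to0$ uniformly. The first claim follows by Riemann summation.

For the second, note that $\beta_m(\frac12+t)=\beta_m(\frac12)(1-4t^2)^m$ and $\beta_m(\frac12)\sim\sqrt{4m/\pi}$. For fixed $\theta>0$, Laplace's method gives

$$\int_0^1\beta_m^\theta\sim\Big(\frac{4m}\pi\Big)^{\theta/2}\sqrt{\frac\pi{4m\theta}}, \tag{7}$$

and the same holds for the integral over any fixed neighborhood of $\frac12$. Take $\theta=2$.

(d) Here $c_r=-1$ for $r\le N/2$ and $c_r=1$ otherwise. Exactly $B$ of the $a_r$ equal one, and the others vanish. ∎

### A.4 Proof of Proposition 2

(a) For $K=1$ we have $V_k=\frac1N\sum_j\psi(w_k-w_j)$. With smoothing radius $\delta/2$, the pull on $w_k$ toward the midpoint of the pair $\{j,k\}$ equals $\psi(w_k-w_j)$. Apply Proposition 1(a).

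(b) Suppose that $V=\nabla F$. Since $V$ is invariant under a common translation of the models, the change in $F$ under a given translation does not depend on $W$. Thus $\sum_kV_k$ is constant, and evaluating at $W=0$ shows that the constant is zero.

Let $e$ be a coordinate vector. Take $w_1=3\delta e$, and set all other models to zero. If $1\notin S$, the total pull is $e$. If $1\in S$, then $\delta e/(K-1)$ is an aggregate. In that case the pulls within $S$ sum to zero, and each party at zero has pull $-e/(K-1)$. Hence

$$\sum_kV_k=\frac{N-K}Ne-\frac KN\cdot\frac{N-K}{K-1}e=-\frac{N-K}{N(K-1)}e\ne0,$$

a contradiction.

(c) Work in one coordinate, and let $T$ be a uniform $(K+1)$-subset. Conditioning on whether $k\in S$ gives

$$V_k-\nabla_k\widetilde R=\Big(1-\frac KN\Big)\,\mathbb E\big[\psi(w_k-z_{T\setminus k})-\psi(w_k-z_T)\ \big|\ k\in T\big].$$

Fix $T$ and put $\Phi(z)=\sum_{j\in T}\psi(w_j-z)$. Then $\Phi(z_T)=0$ and $\Phi(z_{T\setminus k})=\psi(w_k-z_{T\setminus k})\in[-1,1]$. Let $z_-$ and $z_+$ be the least and greatest of these aggregates. Since $\psi$ is monotone,

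$$\sum_{k\in T}|\psi(w_k-z_{T\setminus k})-\psi(w_k-z_T)|\le\Phi(z_-)-\Phi(z_+)\le2 .$$

Averaging with $\Pr(k\in T)=(K+1)/N$ proves the bound. If $K$ is odd and the gaps exceed $2\delta$, both pulls equal $1$ when $w_k$ is in the upper half of $T$, and both equal $-1$ otherwise. ∎

### A.5 Proof of Theorem 3

The estimator acts on each coordinate separately, so we first take $d=1$. Let $p$ be the density of $x_k$, which is bounded. Let $c(X)$ be the vector that assigns $c_r$ to the observation of rank $r$.

**Lower bound.** Let $\mathcal C$ be the closed convex cone of vectors ordered like $X$. The penalty is symmetric, and rearranging a vector into this order does not increase its distance to $X$. Hence $\widehat W_\tau\in\mathcal C$. On $\mathcal C$ the penalty is the linear function $\langle c(X),\cdot\rangle$. It follows that $\widehat W_\tau$ is the projection of $X-\tau c(X)$ onto $\mathcal C$.

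The posterior mean $x\mapsto\mathbb E[w_k^\circ\mid x_k=x]$ is nondecreasing, because its derivative is the posterior variance. So $\mathbb E[W^\circ\mid X]\in\mathcal C$. Projection onto $\mathcal C$ does not increase the distance to this vector, and therefore does not increase the risk:

$$\mathcal G(\widehat W_\tau)\ge\mathcal G(X-\tau c(X)).$$

For fixed $y$, integration against the normal density gives $\mathbb E[Z_k\operatorname{sign}(x_k-y)]=2p(y)$. The median of $2m+1$ other observations is independent of $(x_k,Z_k)$ and has density $\beta_m(P)p$. By (3),

$$\mathbb E\langle Z,c(X)\rangle=2NI_m(p). \tag{8}$$

By (2), the gain is at least $4\tau NI_m(p)-\tau^2\|c\|^2$.

For general $d$, let $p_j$ and $v_j$ be the density and variance of coordinate $j$ of $x_k$. Sum over coordinates and optimize $\tau$. Using $2I_m(p_j)\ge\sqrt{\chi_m/v_j}$ and convexity of $v^{-1/2}$, we get

$$\sup_\tau\mathcal G(\widehat W_\tau)\ge\frac{N^2\big(\sum_j2I_m(p_j)\big)^2}{d\,\|c\|^2}\ge\frac{N^2\chi_m\,d^2}{\|c\|^2\sum_jv_j}.$$

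Since $s^2=(N-1)\sum_jv_j$, the efficiency is at least $e_{N,K}$.

**Upper bound.** By taking i.i.d. coordinates, it suffices to treat $d=1$. Convolving a bounded density with $\mathcal N(0,\varepsilon^2)$ and letting $\varepsilon\to0$ gives convergence in $L^2$, convergence of the variance, and uniform convergence of the distribution function. So $\chi_m$ is also the infimum over such smoothed densities.

Fix a smoothed density $p$, and let $\phi=-p'/p$, which lies in $L^2(p)$. For $\ell\ge1/\varepsilon$, the dilation of $p$ by $\ell$ has a standard normal convolution factor. Hence there is a law for the true parameters under which $X=\ell Y$, with the entries of $Y$ i.i.d. from $p$. Differentiating the convolution gives $\mathbb E[Z\mid X]=\phi(Y)/\ell$.

Let $g=X-\widehat W_\tau$. Since $R_K$ is $\|c\|$-Lipschitz, $\|g\|\le\tau\|c\|$. Let $A_\ell$ be the event that all gaps in $X$ exceed $2$, so that $\Pr(A_\ell)\to1$ as $\ell\to\infty$. On $A_\ell$, the projection formula gives $g=\tau c(Y)$ for all $\tau\le1$.

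Suppose first that $\tau\ge1$. The residual norm in a penalized least-squares problem is nondecreasing in the penalty strength, so $\mathbb E\|g\|^2\ge\|c\|^2\Pr(A_\ell)$. By (2) and Cauchy–Schwarz, a positive gain requires $\mathbb E\|g\|^2\le4\,\mathbb E\|\phi(Y)\|^2/\ell^2$. For large $\ell$, this excludes all $\tau\ge1$.

For $0<\tau\le1$, we have $g/\tau\to c(Y)$ in $L^2$, uniformly in $\tau$. Maximizing (2) over scalar multiples of $g$ gives

$$\ell^2\,\mathcal G(\widehat W_\tau)\le\frac{\big(\mathbb E\langle\phi(Y),g/\tau\rangle\big)^2}{\mathbb E\|g/\tau\|^2}\longrightarrow\frac{4N^2I_m(p)^2}{\|c\|^2},$$

again uniformly. Here we used (8) and the fact that dilation by $\ell$ divides $I_m$ by $\ell$. Since $\ell^2\mathcal G_{\rm avg}=(N-1)/\operatorname{Var}(p)$, taking the infimum over $p$ proves the matching upper bound.

**The case $K=2,3$.** Hodges and Lehmann [1956] proved that the minimum of $12\operatorname{Var}(p)(\int p^2)^2$ over densities is $108/125$, attained by a parabolic density. Thus $\chi_0=36/125$. Substituting $\|c\|^2=N(N+1)/(3(N-1))$ gives the stated value.

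**Large $K$.** Fix $0<\varepsilon<\frac12$. Given $p$, let $J$ be the interval between its quantiles of levels $\frac12\pm\varepsilon$. There is mass $\frac12-\varepsilon$ on each side of $J$, so $4\operatorname{Var}(p)\ge(1-2\varepsilon)|J|^2$. By Cauchy–Schwarz,

$$\int_{1/2-\varepsilon}^{1/2+\varepsilon}\sqrt{\beta_m}=\int_J\sqrt{\beta_m(P)}\,p\le\sqrt{|J|\,I_m(p)} .$$

Raising this to the fourth power and using (7) with $\theta=\frac12$ gives $\chi_m\ge(1-2\varepsilon-o(1))\,\pi/m$.

Conversely, let $\Lambda=\int_0^1\sqrt{\beta_m}$, and take a density whose quantile function has derivative $\sqrt{\beta_m}+\varepsilon$. This density is bounded, and its support has length $\Lambda+\varepsilon$, so $4\operatorname{Var}(p)\le(\Lambda+\varepsilon)^2$. Moreover,

$$I_m(p)=\int_0^1\frac{\beta_m}{\sqrt{\beta_m}+\varepsilon}\le\Lambda .$$

Letting $\varepsilon\to0$ gives $\chi_m\le\Lambda^4\sim\pi/m$. Hence $\chi_m\sim2\pi/K$.

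It remains to estimate $\|c\|^2$. The hypergeometric count underlying (3) has variance at most $(2m+1)/4$. By Chebyshev's inequality,

$$1-|c_r|\le\frac1{2(2m+1)\varepsilon^2}\qquad\text{whenever }\Big|\frac{r-1}{N-1}-\frac12\Big|\ge\varepsilon .$$

The other ranks form a fraction at most $2\varepsilon+1/N$. So $\|c\|^2/N\to1$ as $K\to\infty$, uniformly in $N\ge K$, which completes the proof. ∎

### A.6 Proof of Theorem 4

Let $\bar R(W)=\sqrt{\omega/K}\,\mathbb E_S\rho(W_S)$, so that $\tau R_K=a\bar R$. This is a seminorm. From $\rho(W_S)\le\sqrt K\|C_SW\|$ and (1),

$$\bar R(W)\le\|CW\|. \tag{9}$$

Define $\rho_\varepsilon$ and $\bar R_\varepsilon$ by replacing the norm with $\sqrt{\|\cdot\|^2+\varepsilon^2}$. This function has positive definite Hessian, so each cohort has a unique center. By the implicit function theorem, the convex function $\bar R_\varepsilon$ is smooth. It differs from $\bar R$ by $O(\varepsilon)$ uniformly. A convex function within a constant of a 1-Lipschitz function is itself 1-Lipschitz, so $\|\nabla\bar R_\varepsilon\|\le1$.

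The main step is a lower bound on the number of degrees of freedom that the penalty removes.

**Lemma 3.** For every $W$ and $a>0$, the operator $H=a\nabla^2\bar R_\varepsilon(W)$ satisfies

$$\operatorname{tr}\big[H(I+H)^{-1}\big]\ge\frac{\nu a}{a+\bar R_\varepsilon(W)} .$$

*Proof.* Put $a'=a/\sqrt{K\omega}$, so that $H=\omega\,\mathbb E_S[a'\nabla^2\rho_\varepsilon(W_S)]$. Fix a cohort $S$ with center $z$. For $k\in S$, let $r_k=\sqrt{\|w_k-z\|^2+\varepsilon^2}$. Choose a line through the origin containing $w_k-z$, and let $P_k$ be the projection onto its orthogonal complement. When $K=2$ the center is the midpoint, and we use the same line for both parties.

The Hessian of the smoothed norm at $w_k-z$ dominates $P_k/r_k$. The Schur complement formula for the Hessian of a partial minimum then gives

$$\langle Y,\nabla^2\rho_\varepsilon\,Y\rangle\ge\min_v\sum_{k\in S}\frac{\|P_k(y_k-v)\|^2}{r_k}.$$

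Let $\Pi_S$ be the orthogonal projection onto the subspace

$$\Big\{g:\ g_k=0\text{ for }k\notin S,\quad P_kg_k=g_k\text{ for }k\in S,\quad\sum_kg_k=0\Big\}.$$

For $g$ in this subspace, $a'\|P_k(y_k-v)\|^2/r_k\ge2\langle g_k,y_k-v\rangle-r_k\|g_k\|^2/a'$. The terms involving $v$ cancel on summation, so

$$a'\langle Y,\nabla^2\rho_\varepsilon\,Y\rangle\ge2\langle g,Y\rangle-\frac1{a'}\sum_{k\in S}r_k\|g_k\|^2. \tag{10}$$

Put $M=\omega\,\mathbb E_S\Pi_S$. For any $U$,

$$\langle U,H(I+H)^{-1}U\rangle=\min_Y\big[\|U-Y\|^2+\langle Y,HY\rangle\big].$$

Apply (10) with $g=t\,\Pi_SU$, where $t$ is a scalar to be chosen, and minimize over $Y$. The last display is at least

$$2t\langle U,MU\rangle-t^2\|MU\|^2-\frac{t^2\omega}{a'}\,\mathbb E_S\sum_{k\in S}r_k\|(\Pi_SU)_k\|^2 .$$

Sum over an orthonormal basis of matrices $U$. With $(\Pi_S)_{kk}$ denoting the $k$-th diagonal block,

$$\operatorname{tr}[H(I+H)^{-1}]\ge2t\operatorname{tr}M-t^2\operatorname{tr}M^2-\frac{t^2\omega}{a'}\,\mathbb E_S\sum_{k\in S}r_k\operatorname{tr}(\Pi_S)_{kk}. \tag{11}$$

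Write $n_0=(N-1)(d-1)$. We bound the three terms from right to left.

- We have $\Pi_S\preceq C_S$. So the block $(\Pi_S)_{kk}$ has eigenvalues at most $1-1/K$, and its rank is at most $d-1$. Its trace is therefore at most $(d-1)(1-1/K)$. Since $\sum_kr_k=\rho_\varepsilon(W_S)$, the last quantity subtracted in (11) is at most $t^2n_0\bar R_\varepsilon(W)/a$.
- By (1), $0\preceq M\preceq C\preceq I$. Together with the bound on the blocks, this gives $\operatorname{tr}M^2\le\operatorname{tr}M\le n_0$.
- The range of $\Pi_S$ has dimension at least $K(d-1)-d$, and exactly $d-1$ when $K=2$. Hence $\operatorname{tr}M\ge\vartheta n_0$, where $\vartheta=1-\frac1{(K-1)(d-1)}$ for $K\ge3$ and $\vartheta=1$ for $K=2$.

For $t\ge0$, the right side of (11) is thus at least $n_0[2t\vartheta-t^2(1+\bar R_\varepsilon/a)]$. The maximum over $t$ is $n_0\vartheta^2a/(a+\bar R_\varepsilon)$. Finally, $n_0\vartheta^2\ge n_0(2\vartheta-1)=\nu$. ∎

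We now prove both parts of the theorem together. Let $a=a(X)$ be positive, bounded and Lipschitz. Let $\widehat W^\varepsilon$ be the estimator with penalty $a\bar R_\varepsilon$. Its residual is

$$G^\varepsilon=X-\widehat W^\varepsilon=a\nabla\bar R_\varepsilon(\widehat W^\varepsilon).$$

Differentiate this identity, with $H$ evaluated at $\widehat W^\varepsilon$. The partial derivative of $G^\varepsilon$ in $X$ is $H(I+H)^{-1}$. Its partial derivative in $a$ is $(I+H)^{-1}\nabla\bar R_\varepsilon$, which has norm at most one. So $G^\varepsilon$ is Lipschitz in $X$, and Lemma 3 gives

$$\operatorname{div}G^\varepsilon\ge\frac{\nu a}{a+\bar R_\varepsilon(\widehat W^\varepsilon)}-\|\nabla a\|\qquad\text{almost everywhere.}$$

Stein's identity states that $\mathbb E\langle Z,G(X)\rangle=\mathbb E\operatorname{div}G(X)$ for Lipschitz $G$ [Stein, 1981]. We apply it to $G^\varepsilon$, conditionally on $W^\circ$.

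As $\varepsilon\to0$, strong convexity and the uniform convergence of $\bar R_\varepsilon$ imply that $\widehat W^\varepsilon\to\widehat W_\tau$ uniformly in $X$. Put $G=X-\widehat W_\tau$ and $y=\bar R(\widehat W_\tau)$. By (2) and dominated convergence,

$$\mathcal G(\widehat W_\tau)\ge\mathbb E\Big[\frac{2\nu a}{a+y}-2\|\nabla a\|-\|G\|^2\Big]. \tag{12}$$

Since $G$ is a subgradient of the seminorm $a\bar R$, we have $\langle G,\widehat W_\tau\rangle=ay$. By (9), also $CG=G$ and $\|G\|\le a$. Let $\hat s=\|CX\|$ and $v=a^2-\|G\|^2\ge0$. Using (9) once more,

$$\hat s^2=\|C\widehat W_\tau\|^2+2ay+\|G\|^2\ge(a+y)^2-v .$$

For any $\ell>0$, convexity of $x^{-1/2}$ now gives

$$\frac1{a+y}\ge\frac1{\sqrt{\hat s^2+v}}\ge\frac1\ell-\frac{\hat s^2+v-\ell^2}{2\ell^3}.$$

Insert this into (12). The coefficient of $v$ is $1-\nu a/\ell^3$. So for any $\ell=\ell(X)$ with $\nu a\le\ell^3$,

$$\mathcal G(\widehat W_\tau)\ge\mathbb E\Big[\frac{2\nu a}\ell-a^2-2\|\nabla a\|+\frac{\nu a}{\ell^3}(\ell^2-\hat s^2)\Big]. \tag{13}$$

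For (a), take $\ell=s$ and $a=\nu/s$. The condition $\nu a\le\ell^3$ holds because $\nu\le s^2$. The right side of (13) then equals $\nu^2/s^2$.

For (b), take $\ell=\max\{\hat s,\sqrt\nu\}$ and $a=(\nu-1)/\ell$. Since $d\ge3$ we have $\nu\ge2$, so $a$ is positive, bounded and Lipschitz. Moreover, $\nu a\le\ell^3$ and $\|\nabla a\|\le a/\ell$. The integrand in (13) is therefore at least

$$(\nu-1)^2\Big[\frac1{\ell^2}+\frac{\ell^2-\hat s^2}{\ell^4}\Big]=(\nu-1)^2\,\Phi(\hat s^2),$$

where $\Phi(x)=1/x$ for $x\ge\nu$, continued by its tangent line for $x<\nu$. The function $\Phi$ is convex, and $\mathbb E\hat s^2=s^2\ge\nu$. Jensen's inequality gives $\mathcal G(\widehat W_\tau)\ge(\nu-1)^2/s^2$. ∎
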